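\documentclass[12pt]{amsart}
\usepackage{geometry,amssymb,mathrsfs,natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\sign}{\operatorname{sign}}

\title[Preconditioning without the projection]{Removing the projection from the relationship between ridge regression and preconditioned sparse regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When $n>p$, Puffer preconditioning turns the Lasso into soft thresholded least squares. When $p>n$, \citet[Theorem 3]{rohe} relates preconditioned sparse estimators to ridge regression, but only after mapping them into the row space of the design. This paper studies when that projection can be removed. Theorem 1 computes the exact worst-case cost of removing it. For standardized Gaussian variables whose covariance $\Sigma$ has eigenvalues bounded away from zero, the critical sample size is
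\[n_*=p-(\tr\Sigma^{-1/2})^2/\tr\Sigma^{-1}.\]
Above $n_*$, a new preconditioner makes the Lasso agree with a soft thresholded weighted ridge estimator, with relative error $O(\sqrt{\log p/n})$ for every response and tuning parameter (Theorem 2). The result extends to all local minima of SCAD and MC+. Below $n_*$, with $n$ proportional to $p$ and $\Sigma^{-1}$ diagonally dominant, every preconditioner fails (Theorem 3). For each correlated AR(1) design, $n\ge0.19\,p$ suffices asymptotically, whereas the Puffer transformations fail at every fixed ratio $n/p<1$ (Theorem 4).
\end{abstract}

\maketitle

\section{Introduction}

Multiplying both sides of a regression equation by a matrix changes the correlations between the predictors and leaves the coefficients alone. A number of methods use this freedom before fitting the Lasso or screening variables \citep{wauthier,jia,holp,lava,cevid}. For $n>p$, \citet{rohe} showed that the Puffer preconditioned Lasso soft thresholds the least squares estimator, so it performs one step of backward elimination. The main theorem of that paper treats $p\ge n$, with ridge regression in place of least squares. It controls the sparse estimator only through a map that annihilates $p-n$ directions, and Rohe identifies this map as the obstacle to the backward elimination reading. The recent account of \citet{nouraie} likewise gives the thresholding identity only under full column rank.

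This paper removes the map, at the price of an error term whose order is optimal up to $\sqrt{\log p}$. Doing so requires a preconditioner outside the Puffer family and a sample size above an explicit threshold. Theorem \ref{exact} is algebraic and reduces the question to a property of the design. Theorems \ref{main} and \ref{converse} are the main results; they locate the threshold for Gaussian designs. None of the theorems places any assumption on the response.

\subsection{Preliminaries}

The data are $Y\in\R^n$ and a matrix $\X\in\R^{n\times p}$ of rank $n<p$, with columns $x_1,\dots,x_p$. For a matrix $M$, write $\|M\|$ for the operator norm, $|M|_\infty=\max_{jk}|M_{jk}|$, and $|M|_1=\sum_{jk}|M_{jk}|$. Soft thresholding, $t_\lambda(x)=\sign(x)(|x|-\lambda)^+$, acts on vectors coordinatewise.

A \emph{preconditioner} is an invertible $F\in\R^{n\times n}$. For $\lambda>0$, the preconditioned objective is
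\begin{equation}\label{objective}
\tfrac12\|FY-F\X b\|_2^2+\lambda\sum_j\pen(b_j).
\end{equation}

\begin{definition}
A function $\pen$ is a \textbf{regular sparse penalty} if it is continuous, even, nondecreasing and differentiable on $(0,\infty)$, and $\pen'(x)\to1$ as $x\downarrow0$.
\end{definition}

This is Rohe's class, with continuity at zero made explicit. It contains the Lasso, the elastic net, SCAD and MC+. Define
\[G_F=(F\X)'F\X\quad\text{and}\quad\tilde\beta_F=(F\X)'FY.\]
The generalized Puffer transformation is $F_\tau=(\X\X'+\tau I)^{-1/2}$, $\tau\ge0$. For this choice, $\tilde\beta_F$ is the ridge estimator and $G_F$ is $\mathscr P_\tau=\X'(\X\X'+\tau I)^{-1}\X$. The matrix $\mathscr P_0$ is the orthogonal projection onto the row space of $\X$.

For any other preconditioner, $\tilde\beta_F$ is a rescaled \emph{weighted} ridge estimator. Indeed, if $0<s<1/\|G_F\|$, then $W=((sF'F)^{-1}-\X\X')^{-1}$ is positive definite and
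\[s\tilde\beta_F=\X'(\X\X'+W^{-1})^{-1}Y=\arg\min_b\ (Y-\X b)'W(Y-\X b)+\|b\|_2^2.\]

\begin{lemma}[Theorem 3 in \citealp{rohe}]\label{kkt}
Let $\hat\beta$ be a local minimizer of \eqref{objective} with a regular sparse penalty. Then
\[[\tilde\beta_F-G_F\hat\beta]_j=\lambda\pen'(\hat\beta_j)\ \text{ if }\hat\beta_j\ne0,\qquad|[\tilde\beta_F-G_F\hat\beta]_j|\le\lambda\ \text{ if }\hat\beta_j=0.\]
\end{lemma}

Rohe states this for $F=F_\tau$. These are the first order conditions along the $j$th coordinate, so they hold for every $F$. The aim is to replace $G_F\hat\beta$ by $\hat\beta$ itself.

\section{Measuring the cost of removing the projection}

Define
\begin{equation}\label{mu}
\mu(F)=|G_F-I|_\infty\quad\text{and}\quad\mu_*(\X)=\inf_F\mu(F)=\min_{M\succeq0}|\X'M\X-I|_\infty.
\end{equation}
Taking $M=0$ shows that $\mu_*(\X)\le1$. The next definition allows the Lasso to be compared with any linear estimator.

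\begin{definition}
For a preconditioner $F$ and $L\in\R^{p\times n}$, let $\Delta(F,L)$ be the smallest number $\Delta$ such that
\[\|\hat\beta-t_\lambda(LY)\|_\infty\le\Delta\|\hat\beta\|_1\]
for every $Y$, every $\lambda>0$, and every minimizer $\hat\beta$ of \eqref{objective} with $\pen(x)=|x|$. If there is no such number, set $\Delta(F,L)=\infty$.
\end{definition}

Call $\X$ \emph{selectable} if for each $j$ there is a vector $u$ with $x_j'u=1>|x_k'u|$ for all $k\ne j$. This says that each variable enters the Lasso path first for some response. Preconditioning does not affect this property.

\begin{theorem}\label{exact}
Let $F$ be any preconditioner.
\begin{enumerate}
\item[(a)] Every local minimizer $\hat\beta$ of \eqref{objective} with a regular sparse penalty satisfies
\begin{align*}
|\tilde\beta_{F,j}-\hat\beta_j-\lambda\pen'(\hat\beta_j)|&\le\mu(F)\|\hat\beta\|_1&&\text{if }\hat\beta_j\ne0,\\
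|\tilde\beta_{F,j}|&\le\lambda+\mu(F)\|\hat\beta\|_1&&\text{if }\hat\beta_j=0.
\end{align*}
For the Lasso, $\|\hat\beta-t_\lambda(\tilde\beta_F)\|_\infty\le\mu(F)\|\hat\beta\|_1$.
\item[(b)] If $\X$ is selectable, then $\Delta(F,L)=\mu(F)$ for $L=\X'F'F$, and $\Delta(F,L)\ge1$ for every other $L$. Hence $\inf_{F,L}\Delta(F,L)=\mu_*(\X)$.
\item[(c)] Every design has $\mu_*(\X)\ge(1-\sqrt{n/p})/(1+\sqrt n)$.
\end{enumerate}
\end{theorem}

Part (a) is an easy consequence of Lemma \ref{kkt}, and part (c) is the argument of \citet{welch}. Part (b) shows that $\mu_*(\X)$ is exactly the quantity to study. On selectable designs, a preconditioned Lasso can approach a thresholded linear estimator if and only if $\mu_*(\X)\to0$. When $n/p$ stays away from one, the error cannot be of smaller order than $n^{-1/2}$. Proofs are given in the Appendix.

\section{Removing the projection}

From here on, the rows of $\X$ are independent $N(0,\Sigma)$ vectors with $\Sigma$ positive definite. Assume that, for some $K\ge1$,
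\begin{equation}\label{K}
\|\Sigma^{-1/2}\|\le K\bar w,\quad\text{where }\bar w=\tr(\Sigma^{-1/2})/p.
\end{equation}
For standardized variables, Jensen's inequality gives $\bar w\ge1$, so \eqref{K} holds with $K=\lambda_{\min}(\Sigma)^{-1/2}$. The largest eigenvalues of $\Sigma$ are unrestricted. Define
\[n_*=p-\frac{(\tr\Sigma^{-1/2})^2}{\tr\Sigma^{-1}}=\min_s\|I-s\Sigma^{-1/2}\|_F^2.\]
The preconditioner is built from
\begin{equation}\label{H}
\alpha=\frac{p-n}{\tr\Sigma^{-1/2}},\quad H=\alpha\Sigma^{-1/2}-\alpha^2\Sigma^{-1},\quad\gamma=\tr H=\frac{(p-n)(n-n_*)}{p-n_*}.
\end{equation}
For $n>n_*$, set
\[F_*=\alpha\sqrt\gamma\,(\X H\X')^{-1},\]
with $F_*=I$ if the inverse does not exist. The matrix $H$ can be indefinite, and the exponent is $-1$ where the Puffer transformation has $-1/2$.

\begin{theorem}\label{main}
Let $0<\delta<1$. Suppose that \eqref{K} holds and $n_*\le(1-\delta)n$. There are constants $c,C>0$, depending only on $\delta$ and $K$, for which the following hold.
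\begin{enumerate}
\item[(a)] With probability at least $1-1/p$,
\[\mu_*(\X)\le C\sqrt{\log p/n}.\]
\item[(b)] Suppose also that $C\log p\le n\le(1-\delta)p$. With probability at least $1-1/p$,
\[\mu(F_*)\le C\sqrt{\log p/n},\qquad\|F_*\|\le C\bar w/\sqrt n,\]
and, for every $k$ with $k\log(ep/k)\le cn$ and every set $J$ of $k$ variables,
\begin{equation}\label{rip}
\|[G_{F_*}-I]_{JJ}\|\le C\sqrt{k\log(ep/k)/n}.
\end{equation}
\end{enumerate}
\end{theorem}

The event in part (b) depends only on $\X$. On it, Theorem \ref{exact}(a) gives Rohe's conclusion with no projection, simultaneously for all responses, tuning parameters, regular sparse penalties and local minima. For the Lasso,
\[\|\hat\beta-t_\lambda(\tilde\beta_{F_*})\|_\infty\le C\sqrt{\log p/n}\;\|\hat\beta\|_1.\]
So the Lasso keeps the variables whose weighted ridge coefficients exceed $\lambda$ in magnitude and drops the others, apart from those within this error of the cutoff. By Theorem \ref{exact}(c), the rate is optimal up to $\sqrt{\log p}$.

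Equation \eqref{rip} gives a Euclidean version for much larger models. If $\hat\beta$ and $t_\lambda(\tilde\beta_{F_*})$ are both supported in such a set $J$, then
\begin{equation}\label{l2}
\|\hat\beta-t_\lambda(\tilde\beta_{F_*})\|_2\le C\sqrt{k\log(ep/k)/n}\;\|\hat\beta\|_2.
\end{equation}

The projection also disappears from Rohe's comparison of local minima. For regular penalties that are concave on $(0,\infty)$, Lemma \ref{kkt} gives $\|G_F(\hat\beta^{(1)}-\hat\beta^{(2)})\|_\infty\le2\lambda$ for any two local minima. If they differ in at most $k<1/\mu(F)$ coordinates, it follows that $\|\hat\beta^{(1)}-\hat\beta^{(2)}\|_\infty\le2\lambda/(1-k\mu(F))$.

Theorem \ref{main} allows $p$ to be far larger than $n$. For example, if $\Sigma-I$ is positive semidefinite of rank $r\le p/2$, then $n_*\le r$ and \eqref{K} holds with $K=2$, however strong the $r$ factors are.

\subsection{Preconditioning without knowing $\Sigma$}

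Although $F_*$ uses $\Sigma$, Equation \eqref{mu} is a semidefinite program in $\X$ alone. The rate in Theorem \ref{main}(a) is therefore attainable without estimating $\Sigma$. A variant of the program also controls the noise:
\begin{equation}\label{sdp}
\hat s=\min\Big\{\max_j\|Mx_j\|_2:\ M\succeq0,\ |\X'M\X-I|_\infty\le\frac1{4k}\Big\}.
\end{equation}
Let $\hat F$ be the square root of a minimizer. It need not be invertible for the next result.

\begin{corollary}\label{signs}
Under the assumptions of Theorem \ref{main}(a), let $n\ge Ck^2\log p$. Let $Y=\X\beta+\epsilon$, with $\epsilon\sim N(0,\sigma^2I)$ independent of $\X$ and $\sigma>0$. Set $\lambda=6\sigma\hat s\sqrt{\log p}$. With probability at least $1-3/p$, the program \eqref{sdp} is feasible, $\lambda\le C\sigma\bar w\sqrt{\log p/n}$, and the following holds. For every $\beta$ with at most $k$ nonzero elements, each larger than $2\lambda$ in magnitude, the Lasso on $(\hat F\X,\hat FY)$ has a unique solution, and its signs are those of $\beta$.
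\end{corollary}

The corollary does not ask $\Sigma$ to satisfy the Irrepresentable Condition of \citet{zhao}.

\section{Locating the threshold}

The trace of $H$ changes sign at $n_*$, but $\X H\X'$ is positive definite with high probability on both sides. Above the threshold, its inverse is the preconditioner. Below the threshold, it gives a lower bound for all preconditioners.

\begin{theorem}\label{converse}
Let $0<\delta<1$. Suppose that \eqref{K} holds and $n\le(1-\delta)n_*$. With probability at least $1-Ce^{-cn_*}$, where $c,C>0$ depend only on $\delta$ and $K$,
\[\mu_*(\X)\ge\frac{n_*-n}{|H|_1}.\]
If $\Sigma^{-1}$ is diagonally dominant, then $|H|_1\le4K^2p$. If $\Sigma$ is block diagonal with blocks of size at most $m$, then $|H|_1\le\sqrt m\,K^2p$.
\end{theorem}

Consider either class of covariances, with $K$ and $m$ fixed, and let $n/p$ and $n_*/p$ converge to different limits in $(0,1)$. Theorems \ref{main} and \ref{converse} give
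\[\mu_*(\X)\to0\text{ in probability}\quad\Longleftrightarrow\quad\lim n/p>\lim n_*/p.\]
If $\Sigma$ has bounded condition number, then $\X$ is selectable with probability tending to one. To see this, take $u=\X\Sigma^{-1}e_j/n$. By Bernstein's inequality, with probability tending to one, $x_k'u$ is within $1/3$ of its mean $1\{j=k\}$ for all $j,k$. Theorem \ref{exact}(b) then makes $n_*$ the threshold for approximating a preconditioned Lasso by \emph{any} thresholded linear estimator.

Take the AR(1) covariance $\Sigma_{jk}=\rho^{|j-k|}$ with fixed $|\rho|<1$. The matrix $Q=(1-\rho^2)\Sigma^{-1}$ is tridiagonal and diagonally dominant. It has $\|Q\|\le4$ and $\tr Q^{1/2}\ge\tr Q/2\ge p/2$, so \eqref{K} holds with $K=4$. Up to a perturbation of rank two, $Q$ is circulant with eigenvalues $1+\rho^2-2\rho\cos(2\pi j/p)$. Hence
\[\frac{n_*}p\to1-\left(\frac1\pi\int_0^\pi\sqrt{1-\frac{2\rho}{1+\rho^2}\cos\theta}\;d\theta\right)^2.\]
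This limit is about $0.095$ at $\rho=0.5$. It increases with $|\rho|$ toward $1-8/\pi^2<0.19$.

For a second example, take independent triples of standardized variables. In each triple, let the first two be uncorrelated and let each have correlation $0.6$ with the third. \citet{jia} use such a triple to illustrate the failure of the Irrepresentable Condition. The eigenvalues are $1$ and $1\pm0.6\sqrt2$, which give $n_*\approx0.241\,p$. So Corollary \ref{signs} applies with four times as many variables as observations.

\subsection{Comparing to the Puffer transformation}

No choice of $\tau$, and no rescaling, gives the conclusion of Theorem \ref{main} in these examples.

\begin{theorem}\label{puffer}
Let $p\to\infty$ with $n/p$ converging to a limit in $(0,1)$. Suppose that the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$, that $|\Sigma^{-1}|_1=O(p)$, and that $\liminf n_*/p>0$. There is a constant $c>0$ such that, with probability tending to one,
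\[\mu(sF_\tau)\ge c\quad\text{for all }s>0\text{ and }\tau\ge0.\]
\end{theorem}

For an AR(1) design with $\rho\ne0$, the error of $F_*$ vanishes at $n=p/5$, while the error of every Puffer transformation stays bounded below even at $n=0.99\,p$. By Theorem \ref{exact}(b), no other preconditioner makes the Lasso approach a thresholded multiple of \emph{unweighted} ridge regression either. The weights in $\tilde\beta_{F_*}$ are therefore needed.

\section{Discussion}

The closest statistical work is \citet{rohe} and \citet{jia}. The latter verifies the Irrepresentable Condition for $p>n$ when the row space of $\X$ is uniformly distributed. Approximate diagonality of $\mathscr P_0$ motivates the screening method of \citet{holp}; see also \citet{holp2}. \citet{lava} and \citet{cevid} study transformations of the singular values and bound their estimation or prediction error. The impossibility results of \citet{kelner} concern right preconditioners, which change the penalized basis.

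Several ingredients come from elsewhere. \citet{sasmal} proposed reducing coherence by a semidefinite program like \eqref{mu}, and gave conditions for a strict improvement. Theorems \ref{main} and \ref{converse} identify when the value of \eqref{mu} vanishes. Program \eqref{sdp} borrows its form from the debiasing program of \citet{jm}, whose approximate identity need not be a Gram matrix. \citet{mz} found the Wasserstein radius of the one dimensional projections of a Gaussian point cloud. Theorem \ref{converse} is close in spirit to their outer bound, since $n_*$ is the squared Wasserstein distance from $N(0,I)$ to the nearest $N(0,s^2\Sigma^{-1})$. The proof of Theorem \ref{main} adapts the leave-one-out method of \citet{sb}, and selects a root by the sign of a derivative as in \citet{sc}.

Gaussian rows can be relaxed somewhat. Since $\mu_*(\X)$ depends only on the row space of $\X$, Theorems \ref{main}(a) and \ref{converse} also cover multivariate $t$ rows and nonsingular matrix normal designs. Some condition like \eqref{K} is needed. Take $p=5n$ and $\Sigma=\operatorname{diag}(2/n,1,\dots,1)$, so that $n_*\le n/2$. With probability tending to one, $\|x_1\|_2^2\le3$ and the other columns form a matrix with smallest singular value at least $\sqrt n$. If $|\X'M\X-I|_\infty=\mu$, then $n(1-\mu)/3\le n\|M\|\le1+5n\mu$. This forces $\mu\ge1/16-o(1)$.

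Three questions are not settled here: the factor $\sqrt{\log p}$ between Theorems \ref{exact}(c) and \ref{main}, the behavior when $n/n_*\to1$, and necessity for dense covariances. When $|H|_1$ is much larger than $n_*$, the results show only that exceeding $n_*$ is sufficient.

\appendix
\section{}

\noindent\textbf{Proof for Theorem \ref{exact}}
\begin{proof}
Write $M=F'F$, $G=G_F$ and $\mu=\mu(F)$.

(a) Combine Lemma \ref{kkt} with $\|(G-I)\hat\beta\|_\infty\le\mu\|\hat\beta\|_1$. For the Lasso, Lemma \ref{kkt} says that $\hat\beta=t_\lambda(\tilde\beta_F-(G-I)\hat\beta)$. Since $t_\lambda$ is 1-Lipschitz,
\begin{equation}\label{coordinate}
|\hat\beta_j-t_\lambda(\tilde\beta_{F,j})|\le|[(G-I)\hat\beta]_j|.
\end{equation}

(b) Fix $j$ and any $u$ with $x_j'u=1>|x_k'u|$ for $k\ne j$. For $a\ge0$, put $Y=ax_j+\lambda M^{-1}u$. Then $\X'M(Y-a\X e_j)=\lambda\X'u$ is a subgradient of $\lambda\|\cdot\|_1$ at $ae_j$. So $ae_j$ is a Lasso solution. Taking $a=1$ and $\lambda\downarrow0$ gives $\Delta(F,L)\ge\|e_j-Lx_j\|_\infty$. Maximizing over $j$ and using (a) gives $\Delta(F,\X'M)=\mu$.

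Now suppose that $\Delta(F,L)<1$, and fix $\lambda=1$. The case $a=0$ gives $[LM^{-1}u]_j\le1$. For $a>0$, the $j$th element of $t_1(LY)$ must be positive, so $a[Lx_j]_j+[LM^{-1}u]_j>1$. Letting $a\downarrow0$ shows that $[LM^{-1}u]_j=1=x_j'u$. The positive multiples of the admissible vectors $u$ form a nonempty open set, so the $j$th row of $LM^{-1}$ is $x_j'$. This holds for each $j$, and therefore $L=\X'M$. The formula for the infimum follows because $\mu_*(\X)\le1$.

(c) Since $G$ has rank at most $n$,
\[p(1-\mu)\le\tr G\le\sqrt n\,\|G\|_F\le\sqrt n\,(\sqrt p+p\mu).\]
Rearranging gives the bound.
\end{proof}

\noindent\textbf{Notation for Theorems \ref{main} and \ref{converse}.}
The constants $c,C$, and those in $O(\cdot)$, depend only on $\delta$ and $K$ and may change between lines. Four standard facts are used \citep{vershynin}.
\begin{enumerate}
\item[(S1)] For independent standard normal $g_i$ and a real vector $w$,
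\[P\Big(\Big|\sum w_i(g_i^2-1)\Big|\ge x\Big)\le2\exp\big(-c\min(x^2/\|w\|_2^2,\ x/\|w\|_\infty)\big).\]
\item[(S2)] For $k\le m$, the singular values of an $m\times k$ standard Gaussian matrix are within $\sqrt k+x$ of $\sqrt m$, with probability at least $1-2e^{-x^2/2}$.
\item[(S3)] There is a set of at most $9^k$ unit vectors $u\in\R^k$ such that $\|Q\|\le2\max_u|u'Qu|$ for every symmetric $Q$.
\item[(S4)] An $\ell$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $x$ with probability at most $2e^{-x^2/2\ell^2}$.
\end{enumerate}
Suppose that $f\ge0$ is $\ell$-Lipschitz only on a set $\mathcal A$ of probability at least $1/2$. Applying (S4) to the nonnegative extension $z\mapsto\inf_{y\in\mathcal A}\{f(y)+\ell\|z-y\|_2\}$ gives
\begin{equation}\label{conc}
\begin{gathered}
\operatorname{var}(f\mid\mathcal A)\le C\ell^2,\\
P\big(|f-E[f^2\mid\mathcal A]^{1/2}|>C\ell+x\ \big|\ \mathcal A\big)\le4e^{-x^2/2\ell^2}.
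\end{gathered}
\end{equation}

Diagonalize $\alpha\Sigma^{-1/2}=OAO'$, with $O$ orthogonal and $A=\operatorname{diag}(a_i)$. Then $Z=\X OA/\alpha$ is a standard Gaussian matrix. Call its columns $z_i$, and define
\begin{gather*}
d_i=1-a_i,\qquad b_i=d_i/a_i,\qquad D=\operatorname{diag}(d_i),\qquad B=\operatorname{diag}(b_i),\\
S=ZBZ',\qquad S_{-i}=S-b_iz_iz_i'.
\end{gather*}
Equations \eqref{K} and \eqref{H} give $\X H\X'=\alpha^2S$ and
\begin{equation}\label{sums}
0<a_i\le K,\qquad|d_i|\le K,\qquad\sum d_i=n,\qquad\gamma=\sum a_id_i=n-\sum d_i^2.
\end{equation}
Both theorems rest on the next lemma, which allows either sign of $\gamma$. It is proved after Theorem \ref{converse}.

\begin{lemma}\label{positive}
Let $N=\max(n,\sum d_i^2)$ and suppose that $|\gamma|\ge\delta^2N$. Each of the matrices $S,S_{-1},\dots,S_{-p}$ individually has smallest eigenvalue at least $cN$, with probability at least $1-Ce^{-cN}$.
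\end{lemma}

\noindent\textbf{Proof for Theorem \ref{main}}
\begin{proof}
Start with (b). Here $\delta^2n\le\gamma\le n$, so $\sum d_i^2\le(1-\delta^2)n$ and Lemma \ref{positive} applies with $N=n$. The assumption $n\ge C\log p$ allows $n$ to be taken larger than any constant. When $S$ is invertible, put
\[R=S^{-1}\quad\text{and}\quad V=\sqrt n\,RZA^{-1},\quad\text{so that}\quad F_*\X O=\sqrt{\gamma/n}\;V.\]
Steps 1--5 show that $\|Vv\|_2^2$ concentrates at $n/\gamma$ for each fixed unit vector $v$.

\medskip\noindent\emph{Step 1: a good event.}
Let $\eta=\delta^2/4$. Use the subscript $1$ for the block of indices with $a_i<\eta$, and $0$ for the remaining block. Thus $Z_1,B_1,D_1,v_1$ and $Z_0,B_0,A_0,v_0$ denote blocks; statements about an empty block are omitted. Block 1 has at most $(1-4\eta)n/(1-\eta)^2\le(1-2\eta)n$ indices.

In block 0, $|b_i|\le|d_i|/\eta$ and $b_i=d_i+d_i^2/a_i$. The $d_i$ in block 1 sum to a number in $[0,n]$, so the same is true in block 0. Hence
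\[\|B_0\|\le C,\qquad\|B_0\|_F^2\le Cn,\qquad|\tr B_0|\le Cn.\]
Put $S_0=Z_0B_0Z_0'$, $R_{-i}=S_{-i}^{-1}$ and $q_i=z_i'R_{-i}z_i$. Let $\cE$ be the event that, for all $i$,
\begin{enumerate}
\item[(i)] $S\succeq cnI$ and $S_{-i}\succeq cnI$;
\item[(ii)] $\|S_0\|\le Cn$, $\|Z_0B_0\|\le C\sqrt n$, $Z_1'Z_1\succeq cnI$, and $\|z_i\|_2^2\le2n$;
\item[(iii)] $q_i\ge c$.
\end{enumerate}
Lemma \ref{positive} handles (i). The first two bounds in (ii) follow from (S1) and (S3), applied to $S_0$ and $Z_0B_0^2Z_0'$. The other two follow from (S2) and (S1).

Given (i) and (ii), $u'S_{-i}u\le Cn$ for unit vectors $u$ orthogonal to the columns of $Z_1$. These span a space of dimension at least $2\eta n$, so $\tr R_{-i}\ge c_1$ for a constant $c_1>0$. Conditionally on $S_{-i}\succeq cnI$, (S1) gives $|q_i-\tr R_{-i}|\le c_1/2$ except with probability $2e^{-cn}$. This handles (iii).

Altogether $P(\cE^c)\le Cpe^{-cn}$. With a large enough constant in $n\ge C\log p$, and a smaller $c$,
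\begin{equation}\label{bad}
P(\cE^c)\le e^{-cn}\le p^{-2}.
\end{equation}
Write $\bar E$ for expectation conditional on $\cE$.

\medskip\noindent\emph{Step 2: Lipschitz bounds.}
The $b_i$ in block 1 are positive but can be arbitrarily large. To obtain bounds that do not involve them, consider
\[T=\begin{pmatrix}S_0/n&Z_1/\sqrt n\\Z_1'/\sqrt n&-B_1^{-1}\end{pmatrix}.\]
Eliminating $y$ from the system $T(x,y)=(f,h)$ gives
\begin{equation}\label{schur}
Sx/n=f+Z_1B_1h/\sqrt n.
\end{equation}
So on $\cE$, $T$ is invertible and the upper left block of $T^{-1}$ is $nR$.

Let $x^\circ=\sqrt n\,Z_1(Z_1'Z_1)^{-1}h$, so that $\|x^\circ\|_2\le C\|h\|_2$. Equation \eqref{schur} becomes $S(x-x^\circ)/n=f-S_0x^\circ/n$. This gives $\|x\|_2\le C(\|f\|_2+\|h\|_2)$. The equation $Z_1y/\sqrt n=f-S_0x/n$ then gives the same bound for $y$. Hence $\|T^{-1}\|\le C$ on $\cE$.

For two matrices $Z,\tilde Z$ in $\cE$,
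\[S_0-\tilde S_0=(Z_0-\tilde Z_0)B_0Z_0'+\tilde Z_0B_0(Z_0-\tilde Z_0)'.\]
By (ii) and the identity $T^{-1}-\tilde T^{-1}=T^{-1}(\tilde T-T)\tilde T^{-1}$,
\[\|T^{-1}-\tilde T^{-1}\|\le C\|Z-\tilde Z\|_F/\sqrt n.\]
It follows that
\[q=\tr R=n^{-1}\tr(nR)\quad\text{and}\quad r=n\tr R^2=n^{-1}\tr\big((nR)^2\big)\]
are bounded by $C$ and are $C/\sqrt n$-Lipschitz on $\cE$.

By \eqref{schur}, $Vv$ is the first block of $T^{-1}(Z_0A_0^{-1}v_0/\sqrt n,\ D_1^{-1}v_1)$. So on $\cE$,
\begin{equation}\label{envelope}
\|Vv\|_2\le C\big(1+\|Z_0A_0^{-1}v_0\|_2/\sqrt n\big).
\end{equation}
Moreover, $\|Vv\|_2$ is $C/\sqrt n$-Lipschitz on
\[\cE_v=\cE\cap\{\|Z_0A_0^{-1}v_0\|_2\le2\sqrt n/\eta\}.\]
The vector $Z_0A_0^{-1}v_0$ has independent centered normal elements of variance at most $\eta^{-2}$. Therefore $P(\cE\setminus\cE_v)\le e^{-cn}$.

\medskip\noindent\emph{Step 3: leaving out one column.}
Define $r_i=nz_i'R_{-i}^2z_i$ and the affine function
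\[\ell_i(x)=a_i+d_ix=a_i(1+b_ix),\quad\text{which has }\ell_i(1)=1.\]
On $\cE$, $q_i$ and $r_i$ are at most $C$, and $1+b_iq_i=\det S/\det S_{-i}>0$. The Sherman--Morrison formula gives
\begin{equation}\label{sm}
Rz_i=\frac{a_i}{\ell_i(q_i)}R_{-i}z_i,\qquad R_{-i}-R=\frac{d_i}{\ell_i(q_i)}R_{-i}z_iz_i'R_{-i}.
\end{equation}
These denominators are at least $c$ on $\cE$. If $d_i\ge0$, then $\ell_i(q_i)\ge\min(1,q_i)$. If $d_i<0$, then $a_i>1$, $|b_i|<1$, and $(1+b_iq_i)^{-1}=1-b_iz_i'Rz_i\le C$.

So $R_{-i}-R$ has rank at most one and norm at most $C|d_i|/n$. It follows that
\[|\tr R_{-i}-q|+|n\tr R_{-i}^2-r|\le C|d_i|/n\quad\text{on }\cE.\]
Next, $z_i$ is independent of $S_{-i}$. The variable $(q_i-\tr R_{-i})1\{S_{-i}\succeq cnI\}$ thus has mean zero and second moment at most $C/n$. By Cauchy--Schwarz and \eqref{bad}, its mean under $\bar E$ is $O(1/p)$. The same argument applies to $r_i-n\tr R_{-i}^2$.

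Put $\bar q=\bar Eq$ and $\bar r=\bar Er$. By Step 2 and \eqref{conc}, $q$ and $r$ have conditional variance at most $C/n$. Combining these bounds,
\begin{equation}\label{moments}
\begin{aligned}
|\bar Eq_i-\bar q|+|\bar Er_i-\bar r|&\le C(|d_i|/n+1/p),\\
\bar E(q_i-\bar q)^2+\bar E(r_i-\bar r)^2&\le C/n.
\end{aligned}
\end{equation}
In particular $\bar Eq_i=\bar q+O(1/n)$. Averaging the lower bounds on $q_i$ and $\ell_i(q_i)$ gives $\bar q\ge c$ and $\ell_i(\bar q)\ge c$.

\medskip\noindent\emph{Step 4: identifying $\bar q$ and $\bar r$.}
Let $\psi_i(x)=d_ix/\ell_i(x)$ and $\Psi=\sum\psi_i$. Then
\[\psi_i'=a_id_i/\ell_i^2,\qquad\psi_i''=-2a_id_i^2/\ell_i^3,\qquad\Psi(1)=n,\qquad\Psi'(1)=\gamma.\]
On $\cE$, $\ell_i\ge c$ throughout the smallest interval containing $q_i$, $\bar q$ and $1$. On that interval, $|\psi_i'|\le C|d_i|$ and $-Cd_i^2\le\psi_i''\le0$. Equation \eqref{sm} gives two exact identities,
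\[n=\tr(RS)=\sum\psi_i(q_i),\qquad nq=n\tr(R^2S)=\sum\psi_i'(q_i)r_i.\]
Apply $\bar E$ to each and expand around $\bar q$, using \eqref{sums} and \eqref{moments}:
\begin{align*}
|n-\Psi(\bar q)|&\le C\sum\big(|d_i|\,|\bar Eq_i-\bar q|+d_i^2\,\bar E(q_i-\bar q)^2\big)\le C,\\
|n\bar q-\bar r\Psi'(\bar q)|&\le C\sum\big(|d_i|\,|\bar Er_i-\bar r|+d_i^2\,\bar E|q_i-\bar q|\big)\le C\sqrt n.
\end{align*}
Since $\bar q\ge c$ and $0<\bar r\le C$, the second line forces $\Psi'(\bar q)\ge cn$. Also $\Psi'(1)\ge\delta^2n$, and $\Psi'$ is monotone between $\bar q$ and $1$. So $\Psi'\ge cn$ on that whole segment, and the first line gives $\bar q=1+O(1/n)$.

Because $|\Psi''|\le Cn$ on the segment, $\Psi'(\bar q)=\gamma+O(1)$. The second line now gives $\bar r=n/\gamma+O(n^{-1/2})$.

\medskip\noindent\emph{Step 5: a fixed direction.}
By \eqref{sm}, $\|Ve_i\|_2^2=r_i/\ell_i(q_i)^2$. Since $|\ell_i(q_i)-1|\le K|q_i-1|$, Step 4 and \eqref{moments} give, uniformly in $i$,
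\[\bar E\|Ve_i\|_2^2=n/\gamma+O(n^{-1/2}).\]
Changing the sign of $z_i$ preserves the law of $Z$, the event $\cE$ and the matrix $S$. It changes the sign of the $i$th column of $V$ and of no other. So $\bar E[V'V]$ is diagonal, and $\bar E\|Vv\|_2^2=n/\gamma+O(n^{-1/2})$ for every unit vector $v$.

Equation \eqref{envelope} gives $\bar E\|Vv\|_2^4\le C$. Conditioning on $\cE_v$ instead of $\cE$ therefore changes the second moment by $O(e^{-cn})$. Now apply \eqref{conc} to $\|Vv\|_2$ on $\cE_v$, multiply by $\sqrt{\gamma/n}$, and undo the rotation $O$. For every unit vector $v$,
\begin{equation}\label{jl}
P\big(\big|\|F_*\X v\|_2^2-1\big|>x\big)\le Ce^{-cnx^2},\qquad0<x\le1.
\end{equation}
The shifts of order $n^{-1/2}$ have been absorbed into the constants.

\medskip\noindent\emph{Step 6: all sparse directions.}
This is the covering argument of \citet{baraniuk}. There are at most $(ep/k)^k$ sets $J$ of size $k$. Apply (S3) to each, and use \eqref{jl} with $x=C'\sqrt{k\log(ep/k)/n}$. For large $C'$, Equation \eqref{rip} fails at a given $k$ with probability at most $(ep/k)^{-2k}\le(ep)^{-2}$. The restriction on $k$ ensures $x\le1$. Summing over $k$ and adding \eqref{bad} gives a total below $1/p$.

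The case $k=2$ bounds $\mu(F_*)$. On $\cE$,
\[\|F_*\|=\sqrt\gamma\,\|R\|/\alpha\le C\bar w/\sqrt n,\]
because $1/\alpha\le\bar w/\delta$. This proves (b). Equation \eqref{l2} follows from \eqref{rip} by squaring \eqref{coordinate} and summing over $J$.

For (a), the claim follows from $\mu_*(\X)\le1$ unless $n\ge C\log p$. In that case, keep the first $n'=\lceil(1-\delta/2)n\rceil$ rows of $\X$. Then $n_*\le(1-\delta/2)n'$ and $n'\le(1-\delta/4)p$, so (b) applies to these rows with $\delta/4$ in place of $\delta$. Pad the resulting $F_*'F_*$ with zeros and use it as $M$ in \eqref{mu}.
\end{proof}

\noindent\textbf{Proof for Corollary \ref{signs}}
\begin{proof}
With probability at least $1-1/p$, the matrix $M$ just constructed is feasible for \eqref{sdp}. It satisfies $\|Mx_j\|_2^2\le\|M\|\,x_j'Mx_j\le C\bar w^2/n$, which bounds $\hat s$ and $\lambda$.

Put $G=G_{\hat F}$ and $w=\X'\hat F^2\epsilon$. Given $\X$, each $w_j$ is centered normal with variance at most $\sigma^2\hat s^2$. So $\|w\|_\infty\le\lambda/3$ with probability at least $1-2/p$.

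The rest is the witness argument of \citet{wainwright}. Let $J$ be the support of $\beta$. Define $h_J=G_{JJ}^{-1}(w_J-\lambda\sign\beta_J)$, and $h_j=0$ outside $J$. The absolute row sums of $G_{JJ}-I$ are at most $1/4$, so $\|h\|_\infty\le16\lambda/9$. Hence $\beta+h$ has the signs of $\beta$ and satisfies the Lasso optimality conditions on $J$. For $j\notin J$,
\[|w_j-[Gh]_j|\le\lambda/3+4\lambda/9<\lambda.\]
So $\beta+h$ is a solution. All Lasso solutions have the same fitted values, so the strict inequality forces each of them to vanish outside $J$. Invertibility of $G_{JJ}$ gives uniqueness.
\end{proof}

\noindent\textbf{Proof for Theorem \ref{converse}}
\begin{proof}
By \eqref{H}, $-\gamma\ge n_*-n$. So $N=n+|\gamma|\ge n_*$ and $|\gamma|/N=1-n/N\ge\delta$. Lemma \ref{positive} gives $\X H\X'\succ0$ with the stated probability. On that event, every $M\succeq0$ satisfies
\[0\le\tr(M\X H\X')=\gamma+\tr\big(H(\X'M\X-I)\big)\le\gamma+|H|_1\,|\X'M\X-I|_\infty.\]
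This is the first claim.

If $\Sigma^{-1}$ is diagonally dominant, put $Q=I-\alpha^2\Sigma^{-1}/K^2$. Its eigenvalues lie in $[0,1)$, and its absolute row sums are at most one. The absolute values of the Taylor coefficients of $\sqrt{1-x}$ sum to two. So $\alpha\Sigma^{-1/2}=K(I-Q)^{1/2}$ has absolute row sums at most $2K$. Those of $\alpha^2\Sigma^{-1}$ are at most $2K^2$, which gives $|H|_1\le4K^2p$.

In the block diagonal case, each row of $H$ has at most $m$ nonzero elements and Euclidean norm at most $\|H\|=\max|a_id_i|\le K^2$.
\end{proof}

\noindent\textbf{Proof for Lemma \ref{positive}}
\begin{proof}
The comparison theorem of \citet{gordon} concerns finite centered Gaussian arrays $U_{ij}$ and $\tilde U_{ij}$ with equal variances. Suppose that $EU_{ij}U_{ik}\le E\tilde U_{ij}\tilde U_{ik}$, and that $EU_{ij}U_{lk}\ge E\tilde U_{ij}\tilde U_{lk}$ for $i\ne l$. Then, for any constants $m_{ij}$, the variable $\min_i\max_j(U_{ij}-m_{ij})$ stochastically dominates $\min_i\max_j(\tilde U_{ij}-m_{ij})$. Approximation by finite nets extends this to continuous processes on compact index sets.

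Let $\mathcal C\subset\R^p$ be nonempty and compact. Let $g\in\R^p$, $h\in\R^n$ and $\zeta\in\R$ be standard Gaussian, independent of each other and of $Z$. Take $i=(u,\xi)$ and $j=y$, where $u$ and $y$ are unit vectors and $\xi\in\mathcal C$. Set
\[U=u'Zy+\zeta,\qquad\tilde U=g'y+h'u,\qquad m=y'\xi.\]
The covariance of $U$ minus that of $\tilde U$ is $(1-u'\tilde u)(1-y'\tilde y)$. This is nonnegative, and it vanishes when $u=\tilde u$. So $\min_u\operatorname{dist}(Z'u,\mathcal C)+\zeta$ stochastically dominates $\operatorname{dist}(g,\mathcal C)-\|h\|_2$. Since $P(\zeta\le0)=1/2$,
\begin{equation}\label{escape}
P(Z'u\in\mathcal C\text{ for some unit }u)\le2P\big(\operatorname{dist}(g,\mathcal C)\le\|h\|_2\big).
\end{equation}
Intersecting with increasing balls extends \eqref{escape} to closed sets.

Let $\theta=-\gamma/(4KN)$ and $s=1+\theta$. Since $|\gamma|\le N$, both $s$ and $1+\theta a_i$ lie in $[3/4,5/4]$. Also $b_i+s=(1+\theta a_i)/a_i>0$. Minimizing one coordinate at a time shows that every $\xi\in\R^p$ satisfies
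\begin{equation}\label{quadratic}
\xi'B\xi+s\|\xi-g\|_2^2\ge\sum w_ig_i^2,\quad\text{where }w_i=\frac{sb_i}{b_i+s}=\frac{sd_i}{1+\theta a_i}.
\end{equation}
The identity $w_i-sd_i=-\theta a_id_i-\theta^2a_id_i^2/(1+\theta a_i)$ and \eqref{sums} give
\[\sum w_i-sn\ge-\theta\gamma-\frac43\theta^2KN=\frac{\gamma^2}{6KN}\ge2c_0N,\quad\text{where }c_0=\frac{\delta^4}{12K}.\]
Take $\mathcal C=\{\xi:\xi'B\xi\le c_0N\}$. Equations \eqref{escape} and \eqref{quadratic} yield
\[P\big(\lambda_{\min}(S)\le c_0N\big)\le2P\Big(\sum w_ig_i^2-s\|h\|_2^2\le c_0N\Big).\]
The variable on the right has mean at least $2c_0N$. Since $|w_i|\le2|d_i|$, its coefficients are at most $2K$ in magnitude and their squares sum to at most $6N$. By (S1), the probability is at most $Ce^{-cN}$.

For $S_{-i}$, replace $b_i$ and $w_i$ by zero and keep the same $s$. The mean changes by at most $2K$, which is below $c_0N/2$ once $N$ exceeds a constant. Smaller values of $N$ are covered by enlarging $C$.
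\end{proof}

\noindent\textbf{Proof for Theorem \ref{puffer}}
\begin{proof}
Here the constants depend on the bounds and limits in the statement. Let $\omega_i$ and $o_i$ be the eigenvalues and orthonormal eigenvectors of $\Sigma^{-1}$. The vectors $z_i=\sqrt{\omega_i}\,\X o_i$ are independent and standard Gaussian. For this proof, define
\[S_{-i}=\X\X'-z_iz_i'/\omega_i,\quad q_i=z_i'(S_{-i}+\tau I)^{-1}z_i,\quad q=\tr(\X\X'+\tau I)^{-1}.\]
The Sherman--Morrison formula gives $o_i'\mathscr P_\tau o_i=q_i/(\omega_i+q_i)$.

By (S2), with probability tending to one, $\X\X'$ and every $S_{-i}$ have all their eigenvalues in $[cp,Cp]$. Then $q$ is of exact order $p/(p+\tau)$. By interlacing, $|\tr(S_{-i}+\tau I)^{-1}-q|\le C/(p+\tau)$.

Write $q_i=\sum_kg_k^2/(s_k+\tau)$, where $s_1\le\dots\le s_n$ are the eigenvalues of $S_{-i}$. Given $S_{-i}$, the $g_k$ are independent standard normal variables. By (S1), with probability tending to one, $|\sum_{k\le l}(g_k^2-1)|\le C\sqrt{p\log p}$ for all $l$ and $i$. Summation by parts then gives
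\[|q_i-\tr(S_{-i}+\tau I)^{-1}|\le C\sqrt{p\log p}/(p+\tau)\quad\text{for all }\tau\ge0.\]
Hence $q_i/q\to1$ in probability, uniformly in $i$ and $\tau$.

Let $\bar\omega$ be the average of the $\omega_i$, and put $\Gamma=\bar\omega I-\Sigma^{-1}$. Then $\tr\Gamma=0$ and $|\Gamma|_1\le Cp$. Also,
\[\sum(\omega_i-\bar\omega)^2\ge\bar\omega^2\sum\big(1-\sqrt{\omega_i/\bar\omega}\big)^2\ge\bar\omega^2n_*\ge cp.\]
Since $q\le C$, it follows that, uniformly in $\tau$,
\[\frac{\tr(\Gamma\mathscr P_\tau)}q=\sum\frac{\bar\omega-\omega_i}{\omega_i+q}+o(p)=\sum\frac{(\bar\omega-\omega_i)^2}{(\omega_i+q)(\bar\omega+q)}+o(p)\ge cp.\]
Meanwhile $\tr\mathscr P_\tau\le Cpq$. So $G=s^2\mathscr P_\tau$ satisfies $\tr(\Gamma G)\ge c\tr G$. With $\mu=\mu(sF_\tau)$,
\[cp(1-\mu)\le c\tr G\le\tr\big(\Gamma(G-I)\big)\le Cp\mu.\]
This bounds $\mu$ below by a constant that does not depend on $s$ or $\tau$.
\end{proof}

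\end{document}
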